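# RECONSTRUCTING SPARSE POLYNOMIALS FROM HIGHLY NOISY QUERIES: SPARSITY IN PLACE OF DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box computes a function $f$ on $H^n$, where $H$ is a finite set of non-zero elements of a field. We ask for all polynomials with at most $s$ terms, and degree at most $D$ in each variable, that agree with $f$ on a $\delta$ fraction of the inputs. The total degree may be far larger than $|H|$, in which case the known reconstruction algorithms do not apply. We show that the threshold for this task is
$$\gamma=1-(1-D/|H|)^{\log_2 s}.$$
For fixed $D$ and $\epsilon>0$, and $|H|$ larger than a constant, we solve it for $\delta=\gamma+\epsilon$ in time polynomial in $n$ and $s$, over any field. At $\delta=\gamma$ there can be exponentially many solutions. When $H=\mathrm{GF}(q)^*$, a second algorithm handles unbounded $D$ and vanishing $\delta$, down to nearly $\sqrt{D\log s/q}$, in time polynomial in all parameters.

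The first algorithm rests on a new bound for the coincidences among several sparse polynomials. It implies that fewer than $2/\epsilon$ of them have agreement $\gamma+\epsilon$ with any function, provided $\epsilon\ge4(D/|H|)^{1/3}$. The same list size holds for all tensor powers of low-rate Reed–Solomon codes.

**Key words.** Sparse polynomials, noisy interpolation, list decoding, tensor codes.

**AMS subject classifications.** 68Q32, 94B35

## 1. Introduction

Fix a field $F$ and a finite set $H\subseteq F\setminus\{0\}$. We study the following problem.

**Given:** An oracle for a function $f:H^n\to F$, integers $s$ and $D$, and a parameter $\delta$.

**Output:** A list containing every polynomial with at most $s$ terms, and degree at most $D$ in each variable, whose agreement with $f$ is at least $\delta$.

Goldreich, Rubinfeld and Sudan [7] studied the corresponding problem for polynomials of total degree $d$ over $\mathrm{GF}(q)$. They solved it for $\delta=\Omega(\sqrt{d/q})$ and identified a barrier near $\delta=d/q$. They also remarked in passing that their random change of coordinates destroys sparsity.

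That remark suggests a question. If the aim is to find the simple explanations of a noisy phenomenon, then a polynomial with few terms is simple whatever its degree. Can sparsity take the place of total degree, and at what agreement? Changing coordinates or restricting to a line is of no help here, since even one multilinear monomial may have degree $n\gg|H|$. We show that sparsity does suffice, with $D\log_2s$ in the role of $d$.

### 1.1. Our Results

Throughout, logarithms are to base 2, $\beta=D/|H|<1$, and
$$\gamma(t)=1-(1-\beta)^{\log t}\qquad(t\ge1).$$
Our main results are:

- An algorithm that solves the problem for $\delta=\gamma(s)+\epsilon$ in time $\mathrm{poly}(n,s)$. Here $D$ and $\epsilon$ are fixed, $F$ is any field, and $H$ is any set larger than a constant depending on $D$ and $\epsilon$ (Theorem 3.6).
- A bound on the list. The agreements of any function with $L$ distinct $s$-term polynomials sum to at most $1+(L-1)(\gamma(s)+2L^2\beta)$ (Theorem 4.1).
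- For $H=\mathrm{GF}(q)^*$ and any fixed $a>0$, an algorithm running in time $\mathrm{poly}(n,s,D,1/\delta,\log q)$, provided $q\ge C_aD\log(2s)/\delta^{2+a}$ (Theorem 5.1).

None of these conditions involves $n$.

*Additional Remarks:*

1. The threshold $\gamma(s)$ and the main term $1+(L-1)\gamma(s)$ are both tight (Proposition 4.6). For multilinear polynomials and fixed $\delta\in(0,1)$, the grid size needed for polynomial-time reconstruction is therefore
$$|H|=(1+o(1))\,\frac{\log s}{\ln(1/(1-\delta))}\qquad(s\to\infty).$$
2. Zero has to be excluded from $H$. Otherwise $x_1\cdots x_n$ vanishes almost everywhere once $n\gg|H|$.
3. The exponent in the first running time is large and grows with $D$ and $1/\epsilon$. We do not know how to reach the threshold in time polynomial in these two parameters as well.

### 1.2. A Coding Theory Perspective

The span of a set $T$ of monomials, evaluated on $(\mathrm{GF}(q)^*)^n$, is a toric code. Its relative distance is at least $1-\gamma(|T|)$. For fixed $D$, Lemma 3.4 list decodes every such code to within $\epsilon$ of this bound, in time polynomial in $n$ and the *dimension* of the code.

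Taking all monomials in $k$ variables gives the $k$-th tensor power of a Reed–Solomon code, of relative distance $(1-\beta)^k$. Gopalan, Guruswami and Raghavendra [8] list decode it up to radius $(1-\beta)^{k-1}(1-\sqrt\beta)-\epsilon$, with a list size doubly exponential in $k$. Corollary 4.2 gives list size $2/\epsilon$ at radius $(1-\beta)^k-\epsilon$, for every $k$, provided $\epsilon\ge4\beta^{1/3}$.

### 1.3. Related Previous Work

*Low-degree reconstruction:* Sudan, Trevisan and Vadhan [16] made the running time of [7] polynomial in $d$, for implicit reconstruction. Followed by sparse interpolation, their algorithm solves our problem over $\mathrm{GF}(q)$ when $q=\Omega(nD/\delta^2)$. This is the best earlier result that we know for general sparse polynomials. The recent decoders of Reed–Solomon codes up to capacity [3, 10] need degree below $q$, so they cannot be applied along lines in our setting. On grids, Kim and Kopparty [12] uniquely decode polynomials of total degree below $|H|$, and Amireddy et al. [1] locally list correct constant-degree polynomials on $\{0,1\}^n$. The toric decoder of [4] interpolates through the entire received word.

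*Sparse interpolation:* Without noise, the problem was solved by Zippel [17] and by Ben-Or and Tiwari [2]. Errors have been treated in the univariate case. Saraf and Yekhanin [14] bound the number of samples needed when a small fraction is corrupted. Kaltofen and Pernet [11] decode by finding an error-free progression of evaluations.

*Techniques that we borrow:* The screening of prefixes comes from [6, 7], and growing a support one variable at a time comes from [17]. Passing weighted guesses from one level of decoding to the next is in the spirit of [12]. The step from a bound on subspaces to a bound on lists is due to Chen and Zhang [5] (see also [15]), and counting rank drops by the roots of a determinant follows Guruswami and Kopparty [9]. The new parts of the counting argument are an adaptive order of the variables (Lemma 4.3) and a potential that measures the sparsity of a subspace (Lemma 4.4).

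### 1.4. Rest of this paper

Section 2 gives two basic lemmas and outlines the algorithm. Section 3 presents and analyzes it, assuming bounds that are proved in Section 4. Section 5 treats vanishing agreement.

*Notations:* Unless total degree is mentioned, every polynomial has degree at most $D$ in each variable. It is *$t$-sparse* if it has at most $t$ terms. A class of polynomials is *$t$-small* if all its members are $t$-sparse, or if all involve only one common set of at most $\log t$ variables. We use
$$1-\gamma(tt')=(1-\gamma(t))(1-\gamma(t')),\qquad\gamma(t)\le\beta\log t\quad(t\ge2).$$

Except in Section 5, an oracle may toss fresh coins on each query, and may answer $\bot$. We put $\mathrm{agr}(f,g)=\Pr[f(x)=g(x)]$, over a uniform $x$ and these coins.

The *$i$-prefix* of a monomial is its part in the first $i$ variables, and the $i$-prefixes of a polynomial are those of its terms. For an $i$-prefix $m$, we write $p_m$ for its coefficient in $p$, a polynomial in the remaining variables. Fixing those remaining variables to $z$ gives $p|_z$ and $f|_z$.

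Field operations, queries and samples from $H$ have unit cost. A step succeeds *with high probability* (w.h.p.) if its failure probability can be reduced to any $\psi$ at the price of a factor $\mathrm{polylog}(1/\psi)$ in its time. We make polynomially many such steps, and so may assume that all succeed.

## 2. Motivation to the algorithm

### 2.1. Why the logarithm of the sparsity appears

The next two lemmas are standard (cf. [13]).

**LEMMA 2.1.** *Any $t$ distinct monomials can be efficiently ordered as $m_1,\dots,m_t$, and given sets $J_1,\dots,J_t$ of at most $\log t$ variables each, so that $m_b$ differs on $J_b$ from every later monomial. Moreover $J_t=\emptyset$.*

*Proof.* While more than one monomial remains, split the monomials by the exponent of a variable on which they are not constant, and keep a smallest class. After at most $\log t$ steps this isolates $m_1$. Remove it and repeat. □

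**LEMMA 2.2.** *A non-zero member of a $t$-small class vanishes on at most a $\gamma(t)$ fraction of the grid.*

*Proof.* Fixing one variable at random keeps a polynomial non-zero with probability at least $1-\beta$. This settles the case of at most $\log t$ variables. If the polynomial is $t$-sparse, apply Lemma 2.1 to its monomials and fix all variables outside $J_1$. The term $m_1$ survives, because $0\notin H$, and we are back in the first case. □

### 2.2. Reaching the threshold

Suppose first that the monomials of $p$ are known. Passing from $p$ to the coefficient of a power of one variable should divide the error rate by $1-\beta$. Halving the number of terms divides the *tolerable* error rate by the same factor. We therefore recurse only on coefficients that hold at most half of the terms. We subtract what we find, and screen the partial solutions as in [7].

The difficulty is that several local solutions may claim the same points, and the naive loss from such overlaps is too large. Theorem 4.1 shows that $L$ polynomials overlap essentially no more than $L-1$ pairs do, which is just what the recursion can afford.

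When the monomials are unknown, we do not know which coefficients are small. We then work with many prefixes at once, so that each level of recursion divides the sparsity by $s^{\Omega(1)}$. The depth is constant, and each level can afford a polynomial amount of guessing.

## 3. Algorithm for agreement $\gamma(s)+\epsilon$

In this section, apart from Lemma 3.3, the degree $D$ and the parameters $\epsilon,\eta,\tau\in(0,1)$ are constants. We assume that $\beta$ is sufficiently small in terms of them.

For a set $S$ of monomials in the first $i$ variables, define
$$\mathrm{score}_S(f,P)=\mathbf E_z\Big[\max_{g\in\mathrm{span}(S)}\mathrm{agr}(f|_z,\;P|_z+g)\Big].$$
The score can only grow with $S$. It is at least $\mathrm{agr}(f,p)$ whenever all $i$-prefixes of $p-P$ lie in $S$.

We use two bounds from Section 4. Distinct members $p_1,\dots,p_L$ of a $t$-small class satisfy
$$\sum_j\mathrm{agr}(f,p_j)\le1+(L-1)(\gamma(t)+2L^2\beta).\tag{3.1}$$
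If $P_1,\dots,P_L$ are $t$-sparse, $S\ne\emptyset$, and every difference $P_j-P_{j'}$ with $j\ne j'$ has an $i$-prefix outside $S$, then
$$\sum_j\mathrm{score}_S(f,P_j)\le1+(L-1)(\gamma(t)+2L^2\beta)+L^2\beta(1+\log|S|).\tag{3.2}$$

### 3.1. The subroutines

A *$(\delta,\ell)$-decoder* for a class outputs at most $\ell$ members of the class, including w.h.p. each one whose agreement with the oracle is at least $\delta$.

To *prune with slack $\eta$* a list from a $t$-small class, estimate all agreements to within $\eta/4$ and keep the best $\lfloor4/\eta\rfloor$. By Corollary 4.2, fewer than $4/\eta$ members have agreement at least $\gamma(t)+\eta/2$. So pruning w.h.p. keeps every listed member of agreement at least $\gamma(t)+\eta$.

**(P1)** Dense is a $(\gamma(2^k)+\eta,\,4/\eta)$-decoder for the class of all polynomials in $k$ variables.

**LEMMA 3.1.** *Dense can be implemented in time $2^{O(k)}$.*

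*Proof.* The *slack* of a polynomial in $j$ variables is its agreement minus $\gamma(2^j)$. Put $\theta=\eta/(2k+2)$. We describe a procedure $A(f,j,u)$ that finds any given $j$-variate polynomial $p$ of slack at least $u\theta$, with probability at least $1/2$. We start it with $j=k$ and $u=2k+2$. Each level lowers $u$ by at most one, so $u\theta\ge\eta/2$ throughout.

If $j=0$, collect $O(1/\eta)$ answers of the oracle. Otherwise perform $D+1$ rounds. In each round, and for each $r\ge1$ with $(u+r-2)\theta\le1$, pick $C2^r$ random elements $a\in H$ and call $A(f|_a,j-1,u+r-2)$. Here $C$ is a large constant. Then interpolate through every choice of $D+1$ returned polynomials with distinct values of $a$. In both cases, finish by pruning with slack $\eta/2$.

The case $j=0$ is clear. For $j\ge1$, let $Z$ be the set of $a$ for which $p|_a$ has been returned before a given round, and suppose $|Z|\le D$. The average error rate over $a\in H\setminus Z$ is at most $(1-\mathrm{agr}(f,p))/(1-\beta)$. Hence the slack $X$ of $p|_a$, for a uniform $a\in H\setminus Z$, satisfies $\mathbf EX\ge u\theta$. Since
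$$X\le(u-1)\theta+\theta\sum_{r\ge1}\mathbf 1[X\ge(u+r-2)\theta],$$
some $r$ has $\Pr[X\ge(u+r-2)\theta]\ge2^{-r}$. Each call made for this $r$ finds $p|_a$ for some $a\notin Z$ with probability at least $2^{-r-2}$. So the round enlarges $Z$ except with probability $e^{-C/4}\le1/(4D+4)$. With probability at least $3/4$, we obtain $D+1$ restrictions of $p$, and hence $p$ itself. Pruning keeps it w.h.p.

The number $N(j,u)$ of calls satisfies
$$N(j,u)\le1+(D+1)C\sum_r2^rN(j-1,u+r-2).$$
As $\sum_{r\ge1}2^r4^{2-r}=16$, induction gives $N(j,u)\le(16(D+1)C+1)^j\,4^{1/\theta-u}=2^{O(k)}$. Each call handles $2^{O(k)}$ candidates. Repeating the top call and pruning with slack $\eta$ gives (P1). □

The next subroutine turns local lists into a single oracle, with almost no loss. Split the variables as $(x,z)$. Let $\mathcal C$ be a $t$-small class of polynomials in $x$ that has a $(\gamma(t)+\eta,\,4/\eta)$-decoder.

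**(P2)** Local is an oracle $G(z)$ with values in $\mathcal C\cup\{\bot\}$. Suppose that $p|_z\in\mathcal C$ for all $z$, and that $\mathrm{agr}(f,p)\ge\gamma(tt')+\sigma$ with $t'\ge1$ and $\sigma\ge3\eta$. Then
$$\Pr[G(z)=p|_z]\ge\gamma(t')+\sigma-3\eta.$$

**LEMMA 3.2.** *A query to Local can be answered with one call to the decoder and polynomial additional time.*

*Proof.* Decode $f|_z$. For each output $g$, compute an estimate $a_g\in[\mathrm{agr}(f|_z,g)-\eta,\ \mathrm{agr}(f|_z,g)]$. Return $g$ with probability
$$\frac{\max\{0,\ a_g-\gamma(t)-\eta\}}{1-\gamma(t)},$$
and return $\bot$ otherwise. Apply (3.1) to the $\ell\le4/\eta$ polynomials of positive weight. Since $2\ell^2\beta\le\eta$, the weights sum to at most 1. (If faulty estimates make the sum larger, return $\bot$.)

Allowing probability $\eta$ for a failure of the decoder or of the estimates, every $g\in\mathcal C$ is returned with probability at least $(\mathrm{agr}(f|_z,g)-\gamma(t)-3\eta)/(1-\gamma(t))$. Take $g=p|_z$, average over $z$, and use $\gamma(tt')-\gamma(t)=(1-\gamma(t))\gamma(t')$. □

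The last subroutine finds the prefixes of a polynomial when there are few of them. It assumes a $(\tau,\ell)$-decoder for $\mathrm{span}(X\cdot\{1,x_j,\dots,x_j^D\})$, for every $j$ and every set $X$ of at most $2K\ell/\tau$ monomials in $x_1,\dots,x_{j-1}$.

**(P3)** Prefixes$(f,i,K)$ returns at most $2K\ell/\tau$ monomials. Suppose that $p$ is $t$-sparse, has at most $K$ distinct $i$-prefixes, and satisfies $\mathrm{agr}(f,p)\ge\gamma(t)+2\tau$. Then w.h.p. all its $i$-prefixes are returned.

**LEMMA 3.3.** *Prefixes can be implemented with polynomially many steps and decoder calls.*

*Proof.* Let $X_0=\{1\}$. For $j=1,\dots,i$, sample suffixes $z\in H^{n-j}$ and decode each $f|_z$ in the span of $X_{j-1}\cdot\{1,\dots,x_j^D\}$. Discard outputs with more than $K$ terms. Let $X_j$ consist of the monomials that occur for at least a $\tau/2$ fraction of the samples. Each sample contributes at most $K\ell$ monomials, which gives the size bound.

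Suppose that $X_{j-1}$ contains the $(j-1)$-prefixes of $p$, and let $m$ be a $j$-prefix of $p$. We have $\mathrm{agr}(f|_z,p|_z)\ge\tau$ for at least a $\gamma(t)+\tau$ fraction of the $z$. By Lemma 2.2, $p_m(z)=0$ for at most a $\gamma(t)$ fraction. So for a $\tau$ fraction of the $z$, the $K$-sparse polynomial $p|_z$ contains $m$ and is found w.h.p. Hence w.h.p. $m\in X_j$. □

### 3.2. The main routine for known monomials

**LEMMA 3.4.** *Given a set of at most $s$ monomials, its span has a $(\gamma(s)+\eta,\,4/\eta)$-decoder running in time $\mathrm{poly}(n,s)$.*

*Proof.* Put $L=\lceil8/\eta\rceil$. We define a routine Peel$(f,J,e,T)$. Here $e$ is a monomial in a set $J$ of variables, and $T$ is a set of monomials in the other variables $y_1,\dots,y_{n'}$, with $1\le|T|\le s/2^{|J|}$. The routine has the following property.

**(P4)** Let $p$ be a polynomial with $\mathrm{agr}(f,p)\ge\gamma(s)+\eta$. Let $B(y)$ be the coefficient of $e$ when $p$ is viewed as a polynomial in $J$. If $B\in\mathrm{span}(T)$, then w.h.p. $B$ is among the at most $L$ outputs, all of which lie in $\mathrm{span}(T)$.

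The lemma follows by taking $J=\emptyset$ and $e=1$, and pruning with slack $\eta$.

Let $T_0=T$. Split $T_{i-1}$ by the exponent of $y_i$. Let $T_i$ be a largest class, and let $\mu_i$ be the common $i$-prefix of its members. Call the other non-empty classes *light*; each has size at most $|T|/2$. The routine is as follows.

1. Form Local for the class of all polynomials in $J$, using Dense with parameter $\eta/6$. Let $w(y)$ be the coefficient of $e$ in its answer. Set $\mathcal L_0=\{0\}$.
2. For $i=1,\dots,n'$:
   - For each $P\in\mathcal L_{i-1}$ and each light class $C$ of $T_{i-1}$, with exponent $c$, call Peel$(f-eP,\ J\cup\{y_i\},\ ey_i^c,\ C/y_i^c)$.
   - Form all candidates $P+\sum_cy_i^cB^{(c)}$, choosing one output $B^{(c)}$ from each call made for $P$.
   - Estimate their values of $\mathrm{score}_{\{\mu_i\}}(w,\cdot)$ to within $\eta/8$. Let $\mathcal L_i$ consist of the best $L$.
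3. For each $P\in\mathcal L_{n'}$, sample values $v$ of $(w-P)/\mu_{n'}$ and form $P+v\mu_{n'}$. Prune these against $w$ with slack $\eta/2$, and output the result.

To estimate a score, sample suffixes $z$, and for each one estimate the probability of the most popular value of $(w|_z-P|_z)/\mu_i$.

We prove (P4) by induction on $|T|$. By (P2), $\mathrm{agr}(w,B)\ge\gamma(|T|)+\eta/2$. Let $B_i$ be the sum of the terms of $B$ outside $T_i$, and suppose that $B_{i-1}\in\mathcal L_{i-1}$. For $P=B_{i-1}$, the polynomial $p-eP$ meets the hypothesis of (P4) in every recursive call. So $B_i$ is a candidate. Its score is at least $\mathrm{agr}(w,B)$, because every term of $B-B_i$ has $i$-prefix $\mu_i$.

All candidates lie in $\mathrm{span}(T\setminus T_i)$, so (3.2) applies to them with $S=\{\mu_i\}$. If $L$ of them had score at least $\gamma(|T|)+\eta/4$, we would get $2\le L\eta/4\le1+3L^3\beta$, which is false. Hence $B_i\in\mathcal L_i$. Finally, $B-B_{n'}$ is a scalar multiple of $\mu_{n'}$, and each sample in Step 3 equals that scalar with probability at least $\eta/2$. This proves (P4).

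The recursion has depth at most $\log s$. The sets $T$ that occur at depth $j$ come from disjoint parts of the original set, and each occurs in at most $L^j$ calls. So there are $s^{O(1)}$ calls. In every call, $f$ is the original oracle minus an explicit sparse polynomial. A query to $w$ therefore costs $2^{O(|J|)}\mathrm{poly}(n,s)$, which is polynomial since $|J|\le\log s$. □

### 3.3. The main routine for unknown monomials

We may assume that $\gamma(s)+\epsilon\le1$, and hence that $\beta\log s\le\ln(1/\epsilon)$. Set
$$\tau=\frac\epsilon{16},\quad L=\Big\lceil\frac8\epsilon\Big\rceil,\quad\rho=\frac1{16L^2},\quad\Delta=\Big\lceil\frac{2\ln(1/\epsilon)}\rho\Big\rceil,\quad\eta=\frac\epsilon{16\Delta},$$
$$K=2^{\lfloor\rho/\beta\rfloor},\qquad M=\frac{16K}{\tau^2},\qquad R=LM+K,\qquad c=\frac{16(D+1)R}{\tau^2K}.$$
Note that $c$ depends only on $D$ and $\epsilon$. For small $\beta$ we thus have $\gamma(c)\le\eta$ and
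$$\beta\big(1+\log((D+1)cK)\big)\le2\rho\le\tau/2.\tag{3.3}$$
By Lemma 3.4, the span of any set of at most $(D+1)cK$ monomials has a $(\tau,8/\tau)$-decoder. We call it the *coarse decoder*, and use it in Prefixes.

The routine Find$(f,s)$ recurses with $s/K$ in place of $s$. Since $\log K\ge\rho/(2\beta)$, its depth is at most $\Delta$. At depth $j$ put $\sigma=\epsilon-4j\eta\ge3\epsilon/4$.

**(P5)** At depth $j$, Find$(f,s)$ is a $(\gamma(s)+\sigma,\,L)$-decoder for the $s$-sparse polynomials.

If $s\le K$ or $n=0$, Find runs the coarse decoder on the span of Prefixes$(f,n,\min\{s,K\})$. It keeps the $s$-sparse outputs and prunes them with slack $\sigma$.

Otherwise it sets $\mathcal L_0=\{0\}$ and performs the following round for $i=1,\dots,n$. Steps 1–3 are done for each $P\in\mathcal L_{i-1}$.

1. *Locate.* Let $X$ be the output of Prefixes$(f-P,i,(D+1)R)$, so that $|X|\le cK$. Let $G$ be Local for the oracle $f-P$ and the class $\mathrm{span}(X)$, using Lemma 3.4 with parameter $\eta$ and $t=cK$.
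2. *Recurse.* For $m\in X$, let $w_m(z)$ be $P_m(z)$ plus the coefficient of $m$ in $G(z)$. Let $\Lambda_m$ be the output of Find$(w_m,s/K)$.
3. *Glue.* Repeat the following $s^{O(1)}$ times. Query $G$ once at each of $r=O(\log s)$ random suffixes; this gives $r$ values of every $w_m$. For each $m\in X$, replace $P_m$ by the first member of $\Lambda_m$ that takes these values, or by $0$ if there is none. Keep the resulting polynomial $P'$ as a candidate if it is $s$-sparse.
4. *Screen.* If $i=n$, prune the candidates with slack $\sigma$ and output them. Otherwise, for each candidate $P'$, let $S(P')$ be the output of Prefixes$(f-P',i,K)$. Estimate $\mathrm{score}_{S(P')}(f,P')$ to within $2\tau$, and discard $P'$ if the estimate is below $\gamma(s)+\epsilon/2$.
5. *Thin out.* Greedily select survivors so that the difference of any two has more than $LM$ distinct $i$-prefixes. Stop when none can be added or $L$ have been selected. The selected ones form $\mathcal L_i$.

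The score in Step 4 is estimated by running the coarse decoder on $(f-P')|_z$ for random $z$, and recording the best agreement found. For each $z$ this misses the maximum by at most $\tau$.

### 3.4. Correctness and running time of Find

**LEMMA 3.5.** *Find satisfies* (P5).

*Proof.* We use induction from the deepest level. The base case follows from (P3). In the other case, fix an $s$-sparse $p$ with $\mathrm{agr}(f,p)\ge\gamma(s)+\sigma$. We maintain the following invariant:

> Some $P\in\mathcal L_i$ is such that $p-P$ has at most $R$ distinct $i$-prefixes.

It holds for $i=0$. Take such a $P$ for $i-1$. Then $p-P$ is $2s$-sparse and has at most $(D+1)R$ distinct $i$-prefixes. Its agreement with $f-P$ is at least $\gamma(s)+\sigma\ge\gamma(2s)+2\tau$. By (P3), these prefixes lie in $X$, and so $P_m=p_m$ for $m\notin X$.

The same agreement is at least $\gamma(cK\cdot s/K)+\sigma-\eta$. By (P2),
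$$\alpha:=\Pr\big[G(z)=(p-P)|_z\big]\ge\gamma(s/K)+\sigma-4\eta.$$
Call an $i$-prefix $m$ *heavy* if $p_m$ has more than $s/K$ terms. There are fewer than $K$ heavy prefixes. We have $\mathrm{agr}(w_m,p_m)\ge\alpha$ for all $m\in X$. So by induction $p_m\in\Lambda_m$ whenever $m\in X$ is not heavy.

In one trial of Step 3, all $r$ answers of $G$ are correct with probability $\alpha^r\ge s^{-O(1)}$. Condition on this event. The suffixes remain independent, and each has density at most $1/\alpha$ with respect to the uniform distribution. Let $m\in X$ not be heavy, and let $B\in\Lambda_m$ differ from $p_m$. By Lemma 2.2, $B$ agrees with $p_m$ at one such suffix with probability at most
$$\gamma(2s/K)/\alpha\le(\gamma(s/K)+\beta)/\alpha\le1-\epsilon/2.$$
There are at most $cKL=O(s)$ such pairs $(m,B)$. For a suitable $r=O(\log s)$, all are rejected with probability at least $1/2$.

So w.h.p. some trial yields a polynomial $P'$ with $P'_m=p_m$ for every $m$ that is not heavy. For heavy $m$, either $P'_m=p_m$ or $P'_m$ has fewer terms than $p_m$. Thus $P'$ is $s$-sparse, and $p-P'$ has fewer than $K$ distinct $i$-prefixes. When $i=n$ no prefix is heavy, so $P'=p$ and $p$ is output.

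When $i<n$, (P3) shows that $S(P')$ contains the $i$-prefixes of $p-P'$. So $P'$ has score at least $\gamma(s)+3\epsilon/4$ and survives Step 4. Every survivor has score at least $\gamma(s)+\epsilon/4$.

Suppose that Step 5 selected $L$ survivors. Let $S$ be a non-empty set of at most $LM$ monomials containing their sets $S(\cdot)$. Every difference of two of them has a prefix outside $S$. Then (3.2) and (3.3) give
$$2\le L\epsilon/4\le1+2L^3\beta+2\rho L^2<2,$$
a contradiction. So the selection is maximal, and some member of $\mathcal L_i$ differs from $P'$ in at most $LM$ prefixes. It differs from $p$ in at most $LM+K=R$ prefixes, as required. □

**THEOREM 3.6.** *For every $D$ and $\epsilon>0$ there is a constant $h_0$ with the following property. Let $F$ be any field and let $H\subseteq F\setminus\{0\}$ be finite, with $|H|\ge h_0$. Given $s$ and an oracle for $f:H^n\to F$, Find runs in time $\mathrm{poly}(n,s)$ and outputs $O(1/\epsilon)$ polynomials. W.h.p. these include every $s$-sparse polynomial whose agreement with $f$ is at least $\gamma(s)+\epsilon$.*

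*Proof.* Correctness follows from Lemma 3.5 and a union bound over the fewer than $2/\epsilon$ solutions. In each call, all sets of prefixes have size $O(s)$. So a call takes polynomially many steps and queries, and makes polynomially many recursive calls. A query of a recursive call is answered with polynomially many steps and queries of its parent. The depth is at most the constant $\Delta$. □

## 4. Counting: Worst Case

For functions $g_1,\dots,g_L$, let $\mathrm{mult}(x)$ be the largest number of them that take a common value at $x$. Every oracle $f$ satisfies $\sum_j\mathrm{agr}(f,g_j)\le\mathbf E[\mathrm{mult}]$. The results of this section hold for all $D$.

### 4.1. The bound for small classes

**THEOREM 4.1.** *Distinct members $p_1,\dots,p_L$ of an $s$-small class satisfy*
$$\mathbf E[\mathrm{mult}]\le1+(L-1)(\gamma(s)+2L^2\beta).$$

**COROLLARY 4.2.** *If $4\beta^{1/3}\le\epsilon\le1$, then fewer than $2/\epsilon$ members of an $s$-small class have agreement at least $\gamma(s)+\epsilon$ with a given oracle.*

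*Proof.* Otherwise take $L=\lceil2/\epsilon\rceil\le3/\epsilon$ of them. Then $2\le L\epsilon\le1+2L^3\beta\le1+54/64$, a contradiction. □

To prove the theorem we fix the variables one at a time, in a carefully chosen order. Let $U$ be a finite-dimensional $F$-space of polynomials. Call a variable $x$ *free* for $U$ if a basis of $U$ remains linearly independent over $F(x)$. A variable that is free for $U$ is free for every subspace of $U$.

**LEMMA 4.3.** *If $\dim U=u\ge1$, then at most $u-1$ variables are not free for $U$.*

*Proof.* Let $w_1,\dots,w_u$ be a basis, and let $E=F(w_2/w_1,\dots,w_u/w_1)$. If $x$ is not free, then $\sum_jc_j(x)w_j=0$ for some $c_j\in F[Y]$, not all zero. The polynomial $\sum_jc_j(Y)\,w_j/w_1\in E[Y]$ is non-zero, since the $w_j$ are independent over $F$. It vanishes at $Y=x$, so $x$ is algebraic over $E$. But $E$ has transcendence degree at most $u-1$ over $F$. □

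Next we define the potential. Fix an integer $r\ge1$ with $r\beta\le1/4$. Put $\beta'=\beta/(1-r\beta)$, and define $\lambda\in(0,1]$ by $2^{-\lambda}=1-\beta'$. Fix also a set $T$ of monomials. We consider spaces of polynomials in the variables not yet fixed, supported on the parts of the members of $T$ in those variables.

For a monomial $m$ in the unfixed variables, let $\nu(m)$ be the fraction of $T$ whose part in these variables is $m$. The *cost* of $m$ is $\nu(m)^\lambda\le1$. An *information set* of $U$ is a set of $\dim U$ monomials whose coefficients determine each element of $U$. Let $\Psi(U)$ be the least total cost of an information set.

Let $U[t]$ be the subspace of elements having no monomial of cost at most $t$. Choosing an information set greedily gives
$$\Psi(U)=\int_0^\infty\dim U[t]\,dt.\tag{4.1}$$

**LEMMA 4.4.** *Let $\dim U\le r$, and let $x$ be free for $U$. Write $U_a$ for the space obtained by setting $x=a$. Then $\mathbf E_{a\in H}\Psi(U_a)\ge\Psi(U)$.*

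*Proof.* We use induction on $u=\dim U$, the case $u=0$ being trivial. Write a basis of $U$ as the rows of a matrix $A(x)$, with a column for each monomial $m$ in the other variables. Its entries are polynomials in $x$ of degree at most $D$, and it has rank $u$ over $F(x)$. Give column $m$ the cost that $m$ has once $x$ is fixed. This is at least the present cost of each $x^em$.

Call a column *$t$-cheap* if its cost is at most $t$. Let $\phi(t)$ be $u$ minus the rank over $F(x)$ of the $t$-cheap columns. Let $V^t\subseteq U$ consist of the elements that vanish in all those columns. Then
$$U[t]\subseteq V^t,\qquad\dim V^t\le\phi(t).$$

*Case 1: some $t$ has $0<\dim V^t=\phi(t)<u$.* Let $V=V^t$, and let $Q$ be the projection of $U$ onto the $t$-cheap columns. Its dimension $u-\phi(t)$ equals the rank of those columns. So $x$ is free for $Q$, as well as for $V$. Information sets of $Q$ and $V$ together form one of $U$, whence
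$$\Psi(U)\le\Psi(Q)+\Psi(V).$$
On the other hand, for all $a$ and $t'$,
$$\dim U_a[t']\ge\dim Q_a[t']+\dim V_a[t'].$$
For $t'\ge t$ this holds because $Q_a[t']=0$. For $t'<t$, the projection maps $U_a[t']$ onto $Q_a[t']$, with a kernel containing $V_a$. By (4.1), $\Psi(U_a)\ge\Psi(Q_a)+\Psi(V_a)$. Now apply the induction hypothesis to $Q$ and $V$.

*Case 2: there is no such $t$.* Greedily choose a cheapest set $\mathcal B$ of $u$ columns that are independent over $F(x)$. Its total cost is $\Phi=\int_0^\infty\phi(t)\,dt$. Let $c_0$ and $c_1$ be the least and greatest costs in $\mathcal B$. For $c_0\le t<c_1$ we have $0<\phi(t)<u$, and hence $\dim V^t\le\phi(t)-1$. By (4.1),
$$\Psi(U)\le\Phi-(c_1-c_0).\tag{4.2}$$

Let $d(x)\ne0$ be the determinant of the columns in $\mathcal B$. Let $\omega\le uD$ be the difference between its highest and lowest exponents, and put $\kappa=\omega/|H|\le r\beta$. Expand $d(x)$ by writing each column as a sum of powers of $x$ times constant vectors. Its highest and lowest terms yield two information sets
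$$\{x^{e_m}m:m\in\mathcal B\}\quad\text{and}\quad\{x^{e'_m}m:m\in\mathcal B\},\qquad\sum_m(e_m-e'_m)=\omega.$$
They differ in at least $\omega/D$ columns. In such a column, $\nu(x^{e_m}m)+\nu(x^{e'_m}m)\le\nu(m)$. By concavity, the average of the two costs is at most $2^{-\lambda}=1-\beta'$ times the cost of the column. Averaging the two information sets gives
$$\Psi(U)\le\Phi-\frac\omega D\,\beta'c_0\le\Phi-\frac{\kappa c_0}{1-\kappa}.\tag{4.3}$$
Taking $\kappa$ times (4.2) plus $1-\kappa$ times (4.3), we get $\Psi(U)\le\Phi-\kappa c_1$.

Let $n_a$ be the multiplicity of $a$ as a root of $d$. Since $0\notin H$, we have $\mathbf E\,n_a\le\kappa$. The matrix $A(a)$ has rank at least $u-n_a$, and its $t$-cheap columns have rank at most $u-\phi(t)$. Thus $\dim U_a[t]\ge\phi(t)-n_a$. Integrating over $t<c_1$, beyond which $\phi$ vanishes, gives $\Psi(U_a)\ge\Phi-n_ac_1$. Hence $\mathbf E\,\Psi(U_a)\ge\Phi-\kappa c_1\ge\Psi(U)$. □

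*Proof of Theorem 4.1.* We may assume that $L\ge2$ and $2L^2\beta<1$, as the bound is otherwise trivial. Let $W$ be the span of the differences $p_j-p_{j'}$, and let $r=\dim W\le L-1$. Then $r\beta\le1/4$.

As long as some unfixed variable is free for the current restriction of $W$, fix one such variable at random. By Lemma 4.3, at most $r-1$ variables remain when we stop. (Every variable is free for the zero space.) Let $N\subseteq W$ be the random subspace of elements that have become identically zero.

*A bound on subspaces.* Put $\gamma^*=\gamma(s)+3L\beta$. We claim that every subspace $U\subseteq W$ satisfies
$$\mathbf E\dim(U\cap N)\le\gamma^*\dim U.\tag{4.4}$$

Suppose first that there are at most $\log s$ variables. At each step the current restriction of $U$, of dimension $u$, has a non-zero maximal minor of degree at most $uD$ in the variable being fixed. Its expected loss of dimension is therefore at most $\beta u$, and (4.4) follows.

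In the sparse case, let $T$ be the set of monomials of the $p_j$, and put $k=\log(Ls)\ge1$. Initially $\Psi(U)=|T|^{-\lambda}\dim U\ge(1-\beta')^k\dim U$. At the end the potential is at most $\dim U-\dim(U\cap N)$. By Lemma 4.4 its expectation does not decrease. Using $k\beta(1-\beta)^{k-1}\le1-(1-\beta)^k\le1$, we have
$$(1-\beta')^k\ \ge\ (1-\beta)^k-\frac{\beta'-\beta}\beta\ \ge\ 1-\gamma(s)-\beta\log L-2r\beta\ \ge\ 1-\gamma^*.$$
This proves (4.4).

*From subspaces to lists.* This step follows [5]. For a non-empty set $\mathcal P$ of the $p_j$, let $e(\mathcal P)$ be one less than the largest number of its members in one coset of $N$. We show by induction that $\mathbf E\,e(\mathcal P)\le(|\mathcal P|-1)\gamma^*$.

Let $|\mathcal P|\ge2$. Choose an affine basis $b_0,\dots,b_u\in\mathcal P$ of its affine span, and let $U$ be the direction space of that span. Let $\mathcal P_i$ consist of the members in the affine span of $b_0,\dots,b_i$ but not of $b_0,\dots,b_{i-1}$. These $u+1\ge2$ sets are non-empty and partition $\mathcal P$. Representatives of different parts are affinely independent, so a coset of $N$ meets at most $1+\dim(U\cap N)$ parts. Hence
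$$e(\mathcal P)\le\dim(U\cap N)+\sum_ie(\mathcal P_i).$$
The expectation of the right side is at most $u\gamma^*+(|\mathcal P|-u-1)\gamma^*$, as required.

*The remaining variables.* Finally fix the at most $L-2$ remaining variables at random. The resulting point is uniform in $H^n$. A difference $p_j-p_{j'}\notin N$ vanishes there with conditional probability at most $(L-2)\beta$. Also, $\mathrm{mult}-1$ is at most $e(\{p_1,\dots,p_L\})$ plus the number of pairs for which this happens. Therefore
$$\mathbf E[\mathrm{mult}]-1\le(L-1)\Big(\gamma(s)+3L\beta+\tfrac12L(L-2)\beta\Big)\le(L-1)(\gamma(s)+2L^2\beta).\qquad\square$$

### 4.2. The bound for partial solutions

The next lemma implies (3.2), by choosing for each $z$ the polynomials that attain the scores.

**LEMMA 4.5.** *Split the variables as $(x,z)$, and let $S\ne\emptyset$ be a set of monomials in $x$. Let $P_1,\dots,P_L$ be $s$-sparse, and suppose that the difference of any two has a term whose $x$-part is outside $S$. For arbitrary functions $v_{j,m}$, let*
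$$g_j(x,z)=P_j(x,z)+\sum_{m\in S}v_{j,m}(z)\,m(x).$$
*Then, with $\zeta=\beta(1+\log|S|)$, the functions $g_j$ satisfy*
$$\mathbf E[\mathrm{mult}]\le1+(L-1)(\gamma(s)+2L^2\beta)+\binom L2\zeta.$$

*Proof.* We use induction on $L$, the case $L=1$ being trivial. Move all terms of $P_j$ with $x$-part in $S$ into the functions $v_{j,m}$. The $P_j$ remain distinct.

Order $S$ as $m_1,m_2,\dots$ by Lemma 2.1. Let $C_b$ be the set of all monomials in $x$ that agree with $m_b$ on $J_b$; the last of these sets contains every monomial. Let $a$ be least such that some difference $P_j-P_{j'}$ has a term with $x$-part $m\in C_a$. Since $m\notin S$, we can add to $J_a$ a variable on which $m$ differs from $m_a$. Call the resulting set $I$.

Let $Q_j$ be the sum of the terms of $P_j$ that agree with $m$ on $I$. The $Q_j$ are $s$-sparse and not all equal. Group the indices according to the polynomial $Q_j$.

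Call a pair $j,j'$ from different groups *bad* at a point if $g_j=g_{j'}$ there but $Q_j\ne Q_{j'}$ there. We claim that a pair is bad with probability at most $\zeta$. Fix $z$, and consider the polynomial $g=(g_j-g_{j'})|_z$.

- Suppose that $m_b$ occurs in $g$ for some $b<a$, and take the least such $b$. By the choice of $a$, it is the only monomial of $g$ in $C_b$. So $g$ remains non-zero however the variables outside $J_b$ are fixed. It then vanishes with probability at most $|J_b|\beta\le\zeta$.
- Otherwise, the terms of $g$ that agree with $m$ on $I$ are exactly those of $(Q_j-Q_{j'})|_z$. Fix the variables outside $I$. These terms become a scalar times one monomial. If the scalar is zero, the pair is not bad. If it is not, then $g$ is a non-zero polynomial in $I$, and vanishes with probability at most $|I|\beta\le\zeta$.

This proves the claim. Now consider a largest set of indices on which the $g_j$ take a common value. The number of groups that it meets is at most the multiplicity $\mathrm{mult}_Q$ of the distinct polynomials $Q_j$, plus the number of bad pairs. Thus
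$$\mathrm{mult}-1\le(\mathrm{mult}_Q-1)+\#\{\text{bad pairs}\}+\sum_{\text{groups }\Gamma}(\mathrm{mult}_\Gamma-1).$$
Bound the expectations of the three parts by Theorem 4.1, the claim and the induction hypothesis. □

### 4.3. On the tightness of the bounds

**PROPOSITION 4.6.** *Suppose that $x^D-b$ has $D$ roots in $H$ for some $b$. (This holds if $D=1$, or if $H=\mathrm{GF}(q)^*$ and $D\mid q-1$.) Let $s=2^k$ with $k\le n$. Then at least $(D+1)^{n-k}$ distinct $s$-sparse polynomials have agreement $\gamma(s)$ with the zero function. They can be chosen so that any $L$ of them satisfy $\mathbf E[\mathrm{mult}]\ge1+(L-1)\gamma(s)$.*

*Proof.* The polynomial $\prod_{i\le k}(x_i^D-b)$ has $s$ terms and vanishes on exactly a $\gamma(s)$ fraction of $H^n$. Its multiples by the monomials in $x_{k+1},\dots,x_n$ have the same sparsity and the same zeros. □

## 5. Algorithm for vanishing agreement

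We now let $H=\mathrm{GF}(q)^*$ and allow $D$ and $1/\delta$ to grow. The oracle is an ordinary function. We use the following theorem of Sudan, Trevisan and Vadhan [16].

> There is a constant $c_0$ such that, given an oracle $f:\mathrm{GF}(q)^k\to\mathrm{GF}(q)$ and $\alpha>c_0\sqrt{d/q}$, one can produce $O(1/\alpha)$ randomized oracle machines with the following property. W.h.p., every polynomial of total degree at most $d$ and agreement at least $\alpha$ with $f$ is computed by one of them. The construction and the machines run in time $\mathrm{poly}(k,d,1/\alpha,\log q)$.

The idea is to guess a few points at which $f$ is correct, and let these same points vote on every coefficient.

**THEOREM 5.1.** *For every $a\in(0,1]$ there is a constant $C_a$ with the following property. If $q\ge C_aD\log(2s)/\delta^{2+a}$, then the $s$-sparse polynomials on $(\mathrm{GF}(q)^*)^n$ have a $(\delta,O(1/\delta))$-decoder running in time $\mathrm{poly}(n,s,D,1/\delta,\log q)$.*

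*Proof.* Put $\tau=\delta/3$, so that $\delta\ge\gamma(s)+2\tau$. It suffices to give a polynomial-time $(\tau,4/\tau)$-decoder for $\mathrm{span}(T)$, where $T=X\cdot\{1,\dots,x_j^D\}$ and $|X|\le8s/\tau^2$. Indeed, we can then run Prefixes$(f,n,s)$, and the decoder call in its last round returns all the solutions.

Apply Lemma 2.1 to $X$, and add $x_j$ to every isolating set. This orders $T$ as $m_1,m_2,\dots$, with isolating sets $J_b$ of size at most $k=1+\lfloor\log(8s/\tau^2)\rfloor$. Put $\xi=\tau^{a/4}/12$. By taking $C_a$ large, we can make $k\beta$ an arbitrarily small constant multiple of $(\xi\tau)^2$.

*Local lists.* Consider a subcube in which only the variables of $J_b$ vary, and a function on it. We can list $O(1/(\xi\tau))$ polynomials that include, w.h.p., every restriction of a member of $\mathrm{span}(T)$ with agreement at least $\xi\tau$ there. To do so, extend the function by zero to $\mathrm{GF}(q)^{J_b}$, which at most halves agreements. Apply the quoted theorem with $d=kD$. For each machine, solve for a polynomial supported on the $J_b$-parts of $T$ that matches the machine at random points of $H^{J_b}$, keeping at most one solution. Polynomially many points suffice. By Lemma 2.2, each point raises the rank of the system with probability at least $1/2$, until the rank is full.

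*Voting.* Pick $r$ random points, called voters, and determine the coefficients of $m_1,m_2,\dots$ in turn. At step $b$, let $f'$ be $f$ minus the terms determined so far. Each voter $x$ computes a local list for $f'$ on the $J_b$-subcube through $x$, with fresh coins. It picks a listed $g$ with $g(x)=f'(x)$, if there is one. Its vote is the coefficient in $g$ of the $J_b$-part of $m_b$, divided by the value at $x$ of the rest of $m_b$. We adopt a most popular vote.

Fix $p\in\mathrm{span}(T)$ whose agreement set $A$ has density at least $\tau$, and suppose that the earlier coefficients are correct. Let $p'$ be the rest of $p$. A voter $x\in A$ that picks the restriction of $p'$ votes correctly, because $J_b$ isolates $m_b$. It can fail to do so only in three ways:

1. The density of $A$ in its subcube is below $\xi\tau$.
2. The computation of the local list fails.
3. Another listed polynomial equals $p'$ at $x$.

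For a uniform $x$, each event occurs together with $x\in A$ with probability at most $\xi\tau$. For the third, note that the list does not depend on the position of $x$ within its subcube, so the probability is $O(k\beta/(\xi\tau))$. Hence a voter that is uniform in $A$ errs with probability at most $3\xi$.

All $r$ voters lie in $A$ with probability at least $\tau^r$. Given this, at least half of them err at a given step with probability at most $2^r(3\xi)^{r/2}=\tau^{ar/8}$. Take
$$r=\left\lceil\frac{8\log(2|T|)}{a\log(1/\tau)}\right\rceil.$$
By a union bound along the correct sequence of coefficients, we recover $p$ with probability at least $\tau^r/2\ge\frac\tau2(2|T|)^{-8/a}$. So polynomially many repetitions find $p$ w.h.p.

Finally, estimate the agreements of the results to within $\tau/4$ and keep the best $\lfloor4/\tau\rfloor$. Two distinct members of $\mathrm{span}(T)$ agree on at most a $k\beta$ fraction of the points, as one sees by isolating the first monomial of their difference. By [7, Theorem 4.2(1)], a family with this property has fewer than $2/\alpha$ members of agreement at least $\alpha$, whenever $\alpha>\sqrt{2k\beta}$. Taking $\alpha=\tau/2$ shows that $p$ is kept. □

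## REFERENCES

[1] P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan, and M. Sudan. Low degree local correction over the Boolean cube. arXiv:2411.07374, 2024.

[2] M. Ben-Or and P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. *Proc. 20th ACM Symposium on Theory of Computing*, pages 301–309, 1988.

[3] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005, 2026.

[4] S. Brazitikos, T. Garefalakis, and E. Tzanaki. List decoding of toric codes. arXiv:2510.01811, 2025.

[5] Y. Chen and Z. Zhang. Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. arXiv:2408.15925, 2024.

[6] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *Proc. 21st ACM Symposium on Theory of Computing*, pages 25–32, 1989.

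[7] O. Goldreich, R. Rubinfeld, and M. Sudan. Learning polynomials with queries: The highly noisy case. *SIAM Journal on Discrete Mathematics*, 13(4):535–570, 2000.

[8] P. Gopalan, V. Guruswami, and P. Raghavendra. List decoding tensor products and interleaved codes. arXiv:0811.4395, 2008.

[9] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36(2):161–185, 2016.

[10] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870, 2026.

[11] E. L. Kaltofen and C. Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimal distance. arXiv:1403.3594, 2014.

[12] J. Kim and S. Kopparty. Decoding Reed–Muller codes over product sets. arXiv:1511.07488, 2015.

[13] S. Saraf and I. Volkovich. Black-box identity testing of depth-4 multilinear circuits. *Proc. 43rd ACM Symposium on Theory of Computing*, 2011.

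[14] S. Saraf and S. Yekhanin. Noisy interpolation of sparse polynomials, and applications. *Proc. 26th IEEE Conference on Computational Complexity*, 2011.

[15] S. Srivastava. Improved list size for folded Reed–Solomon codes. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2025.

[16] M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences*, 62(2):236–266, 2001.

[17] R. Zippel. Probabilistic algorithms for sparse polynomials. *Proc. EUROSAM '79*, Lecture Notes in Computer Science 72, pages 216–226, 1979.
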